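# Nonparametric learning with low-rank level sets from nearly linear samples in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary regression on a $d_1\times d_2$ matrix predictor when every level set of the regression function is a halfspace with a rank-$r$ coefficient. About $N=r(d_1+d_2)+1$ observations suffice statistically, under any design. Without a margin or a design assumption, however, known procedures either take time exponential in $N$ or ignore the rank and use at least $d_1d_2$ observations. We show that both costs can be avoided at once. For every $\delta\in(0,1]$, any fixed accuracy is attained from $\tilde O(N^{1+\delta})$ observations in time $\exp\tilde O(N^{1-\delta/7})$. No margin, smoothness or norm bound is needed. The coefficient may change with the level, provided the level sets remain halfspaces slightly beyond the support of the design. The result covers classification with bounded noise and unknown discontinuous monotone links, and extends to all scores that are polynomials of fixed degree in their parameters. A low-degree lower bound indicates that time $\exp(N^{1-\Theta(\delta)})$ is the right order.

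*Keywords:* nonparametric learning, low-rank matrices, sign representation, Forster transform, time–sample tradeoffs

## 1 Introduction

Networks, images and multichannel recordings give predictors with many more entries than there are subjects. Low rank is the usual remedy. Lee, Li, Zhang and Wang (2021) proposed a nonparametric form of it. For each level $\pi$, the regression function $\mu(\boldsymbol X)=\mathbb E(Y\mid\boldsymbol X)$ is assumed to satisfy

$$\operatorname{sign}(\mu(\boldsymbol X)-\pi)=\operatorname{sign}(\langle\boldsymbol X,\boldsymbol B_\pi\rangle+c_\pi),\qquad\operatorname{rank}(\boldsymbol B_\pi)\le r.\tag{1}$$

They estimate the level sets by weighted classification and add up the results. Their error bounds depend on the number of free parameters, and impose no parametric form on the design.

Those bounds concern the global minimizer of a nonconvex program. The computational difficulty is already present for one level and noiseless labels. We can enumerate the sign patterns of low-rank matrices, in time exponential in $N$. We can also forget the rank and solve a linear program, which needs of order $d_1d_2$ observations. To our knowledge, no method was known to use the rank in subexponential time under an arbitrary design without a margin. This paper gives one.

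### 1.1 Our contributions

First, we give an estimator for model (1), indexed by an integer $D\le N$. At fixed accuracy, and up to logarithms,

$$\text{sample size }n\lesssim\underbrace{N}_{\text{statistical cost}}\times\underbrace{(N/D)^{7}}_{\text{computational cost}},\qquad\text{time }n^{O(D)}.$$

The same estimator solves classification, level set estimation and regression. Its sample size does not depend on the norms of the coefficients, the conditioning of the design, or the precision of the data.

Second, the result holds whenever the score is a polynomial of degree $q$ in $N$ real parameters, with $4q-1$ in place of $7$. For fixed $q$, every class of signs of such scores is therefore learnable from nearly linear samples in subexponential time, under every distribution.

Third, we introduce two tools. A sign is not a polynomial in the parameters, but a product of $D$ signs is the sign of a product of $D$ scores. These products span a space of dimension only $O(N/D)^{qD}$. Rescaling them gives a higher-order version of Forster's sign-rank bound. A Jensen-type inequality for logarithms of multi-affine maps then turns this bound into a computable likelihood ratio that tolerates label noise.

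Lastly, we show what cannot be expected. Polynomials of degree below a constant times $N^{1-\delta}$ fail on a testing problem that a learner would solve. Under a standard complexity hypothesis, returning a low-rank halfspace requires exponential time.

### 1.2 Related work

#### 1.2.1 Low-rank regression and classification

Bounds that count parameters follow from Goldberg and Jerrum (1995); see also Srebro, Alon and Jaakkola (2004). They come with no efficient algorithm. Convex methods achieve small sample sizes under restricted strong convexity or Gaussian designs (Negahban and Wainwright, 2011; Plan and Vershynin, 2013). Under arbitrary designs, their bounds grow polynomially with a norm or an inverse margin.

#### 1.2.2 Unknown links and level sets

Kalai (2004), Kalai and Sastry (2009), and Kakade et al. (2011) learn single index models with Lipschitz monotone links. Our outer loop corrects a predictor separately on each of its own level sets. That idea comes from Kalai (2004) and from multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). The correction step is what is new here.

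#### 1.2.3 Halfspaces without a margin

Forster (2002) rescaled vectors to prove sign-rank lower bounds. Diakonikolas, Kane and Tzamos (2021) used this transform to learn halfspaces with bounded noise, with a sample size polynomial in the ambient dimension and independent of precision. Our Lemma 1 is a block version of their decomposition. Its proof uses a leverage-reducing iteration in the manner of Cohen et al. (2015).

Alman, Patel and Servedio (2026) and Esfandiari and Hajiaghayi (2026) learn functions of several halfspaces in time subexponential in the ambient dimension, with superpolynomial samples. For $d\times d$ predictors, their time bounds are at least exponential in $d$.

#### 1.2.4 Time–sample tradeoffs

Such tradeoffs were studied by Chandrasekaran and Jordan (2013) and Daniely, Linial and Shalev-Shwartz (2013). Subexponential versions are known for constraint satisfaction (Raghavendra, Rao and Schramm, 2017; Guruswami, Kothari and Manohar, 2022). Comparing the number of products with the number of monomials is familiar from algebraic cryptanalysis (Courtois et al., 2000), where the values of the polynomials are observed.

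Vadhan (2017) and Kothari and Livni (2018) convert refutation into learning, at a polynomial cost in sample size. We use their hybrid argument in logarithmic form, which keeps the sample size nearly linear.

### 1.3 Notation and organization

We write $a_\pm=\max(\pm a,0)$, $\boldsymbol\Sigma^+$ for a pseudoinverse, and $\preceq$ for the semidefinite order. The letters $c,C$ denote absolute positive constants, and $\tilde O$ hides powers of $\log N$.

The inputs to our algorithms are rational. We write $b$ for the largest bit length of a training or test observation. Running times include both training and one prediction, and allow coins with rational biases.

Section 2 states the problems. Section 3 constructs the likelihood ratio, and Section 4 gives the estimator. Section 5 contains the main theorems, and Section 6 the lower bounds. Proofs are in the Appendix.

## 2 Three learning problems

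We observe independent copies of $(\boldsymbol X,Y)$ with $Y\in[0,1]$. The law of $\boldsymbol X$ is arbitrary and unknown.

**Definition 1** (Polynomial scores). A family $\mathcal F=\{f_\theta:\theta\in\mathbb R^N\}$ has degree $q$ if, for every $\boldsymbol X$, the map $P_{\boldsymbol X}:\theta\mapsto f_\theta(\boldsymbol X)$ is a polynomial of degree at most $q$. We require that $\mathcal F$ contain the zero function and be closed under adding constants. A *score set* is a set $\{f>0\}$ or $\{f\ge0\}$ with $f\in\mathcal F$.

The algorithm accesses $\boldsymbol X$ through the coefficients of $P_{\boldsymbol X}$, and $b$ refers to this representation. The main example is

$$f_\theta(\boldsymbol X)=\langle\boldsymbol X,\boldsymbol U\boldsymbol V^T\rangle+c_0,\qquad q=2,\quad N=r(d_1+d_2)+1.$$

Tensors of order $q$ and CP rank $r$ give degree $q$. Networks of fixed depth with a fixed polynomial activation also qualify.

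2.1 *Classification.* Let $Y\in\{0,1\}$. The labels have *noise at most* $\eta<1/2$ if there is a score set $S$ with $\mu\ge1-\eta$ on $S$ and $\mu\le\eta$ off $S$. The noise may vary arbitrarily within this bound. As is customary for this model, the target error is $\eta$ plus a small excess.

2.2 *Level set estimation.* The target is $S_\pi=\{\mu>\pi\}$. We measure error by the excess weighted classification risk

$$d_\pi(S,S_\pi)=\mathbb E\big[|\mu(\boldsymbol X)-\pi|\,\mathbb 1(\boldsymbol X\in S\triangle S_\pi)\big].$$

2.3 *Nonparametric regression.* The target is $\mu$, and the loss is $\mathbb E|\hat\mu(\boldsymbol X)-\mu(\boldsymbol X)|$.

**Definition 2** (Ordered sign representation). Let $\mathcal X_0$ have probability one, and let $\Lambda\ge1$. We write $\mu\in\mathcal M(\Lambda)$ if for every $\pi\in(0,1)$ there is $f_\pi\in\mathcal F$ such that, on $\mathcal X_0$:

(a) $\{\mu>\pi\}$ equals $\{f_\pi>0\}$ or $\{f_\pi\ge0\}$;

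(b) $|f_\pi(\boldsymbol X)|\le\Lambda|f_\pi(\boldsymbol X')|$ whenever $f_\pi(\boldsymbol X)\{\mu(\boldsymbol X')-\mu(\boldsymbol X)\}>0$.

Part (a) is model (1). Part (b) says that the score cannot shrink by more than a factor $\Lambda$ as $\mu$ moves away from $\pi$. It allows the scores to range over any number of orders of magnitude. It holds automatically in the two main cases.

**Proposition 1.**

1. If $\mu=g(f)$ with $f\in\mathcal F$ and any nondecreasing $g:\mathbb R\to[0,1]$, then $\mu\in\mathcal M(1)$.
2. Suppose the scores are affine in $\boldsymbol X$. If, for some $\tau>0$, part (a) holds on a set containing $\boldsymbol X'+\tau(\boldsymbol X'-\boldsymbol X)$ for all $\boldsymbol X,\boldsymbol X'\in\mathcal X_0$, then $\mu\in\mathcal M(1+1/\tau)$.

**Example 1** (Coefficients that vary with the level). Let $\|\boldsymbol X\|\le1$ almost surely, in any norm. Every function satisfying (1) on the ball of radius $1+2\tau$ belongs to $\mathcal M(1+1/\tau)$.

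**Example 2** (Monotone matrix completion). Let $\boldsymbol X$ select one entry, according to any sampling law. Every entrywise monotone transformation of a rank-$r$ matrix, with values in $[0,1]$, belongs to $\mathcal M(1)$. No incoherence is required.

## 3 From signs to likelihood ratios

This section concerns fixed predictors. We seek a computable distribution on sign vectors that favors every vector aligned with some score.

### 3.1 Rescaling products of scores

Arrange $L=mk$ predictors $\boldsymbol X_{ij}$ in $m\ge D$ groups of size $k$, and let $P_{ij}=P_{\boldsymbol X_{ij}}$. Multiply all the $P_{ij}$ by one positive integer to clear denominators. Put

$$M=\binom mD,\qquad W=\binom{N+qD}{qD}\le\kappa^D,\qquad\kappa=\{3(1+N/D)\}^q.$$

For each $D$-subset $I\subset\{1,\dots,m\}$ and each $J\in\{1,\dots,k\}^I$, let $\boldsymbol v_{I,J}\in\mathbb Z^W$ be the coefficient vector of $\prod_{i\in I}P_{iJ_i}$. Set $\boldsymbol A_I=\sum_J\boldsymbol v_{I,J}\boldsymbol v_{I,J}^T$. Lemma 1 computes weights $a_I\ge0$, not all zero, such that

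$$a_I^2\boldsymbol A_I\preceq\frac{8W}{M}\boldsymbol\Sigma\quad\text{for all }I,\qquad\text{where }\boldsymbol\Sigma=\sum_Ia_I^2\boldsymbol A_I.\tag{2}$$

For $z\in\mathbb R^L$, define the multi-affine map

$$\boldsymbol p(z)=(\boldsymbol\Sigma^+)^{1/2}\sum_{I,J}a_I\,\boldsymbol v_{I,J}\prod_{i\in I}z_{iJ_i}.$$

**Definition 3** (Alignment). Let $\gamma>0$. A vector $\xi\in[-1,1]^L$ is *$\gamma$-aligned* if some $f\in\mathcal F$ satisfies

$$\sum_{j=1}^k\xi_{ij}f(\boldsymbol X_{ij})\ge\gamma\Big(\sum_{j=1}^kf(\boldsymbol X_{ij})^2\Big)^{1/2}>0\qquad\text{for every group }i.$$

This condition makes no comparison between magnitudes in different groups. Even so, we will show that it implies

$$\|\boldsymbol p(\xi)\|^2\ge\frac{\gamma^{2D}M}{8W}.\tag{3}$$

For uniform signs, the mean of $\|\boldsymbol p\|^2$ is $\operatorname{rank}\boldsymbol\Sigma\le W$. The two quantities separate once $m$ exceeds a constant times $D\kappa^2/\gamma^2$.

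**Remark 1.** Take $k=\gamma=1$. If the sign patterns of nonvanishing scores on $m$ points support a $2D$-wise uniform distribution, then (3) gives $\binom mD\le8W^2$. For linear scores, this implies $N+D\ge c\sqrt{mD}$. The case $D=1$ is Forster's bound, up to a constant.

### 3.2 Noisy signs

We observe random signs with mean $\xi$, rather than $\xi$ itself. A polynomial of large degree can typically be far smaller than its mean, so (3) is not enough. We therefore smooth the polynomial. Let $\zeta$ be uniform on $\{\pm1\}^L$, and define

$$R(z)=\frac{\mathbb E_\zeta\|\boldsymbol p(z+4\zeta)\|^2}{17^D\operatorname{rank}\boldsymbol\Sigma},\qquad z\in\{\pm1\}^L.\tag{4}$$

If $\boldsymbol\Sigma=0$, set $R\equiv1$.

**Theorem 1** (A computable likelihood ratio). *The function $R$ is nonnegative and has mean one under uniform signs. Its average over any subset of coordinates, with the others fixed, is computable in time polynomial in $b$, $L^D$ and $W$. If $Z\in\{\pm1\}^L$ has independent coordinates and $\mathbb EZ$ is $\gamma$-aligned, then*

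$$\mathbb E\log R(Z)\ge D\log\frac{\gamma^2m}{17D\kappa^2}-\log8.$$

The function $R$ depends only on the predictors. One construction thus serves all scores and all levels.

## 4 Estimation

Fix $D\ge1$, $\Lambda\ge1$ and $\varepsilon\in(0,1/2]$. Set

$$\gamma=\frac{\varepsilon}{4\Lambda},\qquad H=\Big\lceil\frac1{2\gamma}\Big\rceil,\qquad m=\Big\lceil\frac{1100D\kappa^2}{\varepsilon\gamma^2}\Big\rceil,\qquad k=\Big\lceil\frac{2\log(4m)}{\varepsilon^2}\Big\rceil,$$

$$L=mk,\qquad T=\Big\lceil\frac{L}{2D\varepsilon}\Big\rceil,\qquad n_1=\Big\lceil\frac{2LH}{\varepsilon}\Big\rceil,\qquad n=Tn_1.$$

### 4.1 One correction

Number the $L$ positions consecutively. The correction is the conditional mean of one sign given the preceding signs, under a mixture of $R$ and the uniform law.

**Algorithm 1: Correction function**

**Input:** pairs $(\boldsymbol X_t,Z_t)_{t\le L}$ with $Z_t\in\{\pm1\}$.

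Draw $t$ uniformly from $\{1,\dots,L\}$, and store it with the data.

**Output:** the function $h$ whose value at $\boldsymbol X$ is computed as follows.

1. Replace $\boldsymbol X_t$ by $\boldsymbol X$, construct $R$, and put $\bar R=1-\varepsilon+\varepsilon R$.
2. Let $\bar R^{\pm}$ be the average of $\bar R(Z_1,\dots,Z_{t-1},\pm1,z_{t+1},\dots,z_L)$ over the remaining signs.
3. Return $h(\boldsymbol X)=(\bar R^+-\bar R^-)/(\bar R^++\bar R^-)$.

### 4.2 Corrections over a series of levels

Partition $[0,1]$ into $H$ intervals of equal length. Their preimages under a predictor $\hat\mu$ are its *cells*. The *level* $\pi$ of a cell is the midpoint of the corresponding interval. Thus $|\hat\mu-\pi|\le\gamma$ on the cell.

**Algorithm 2: Classification, level set estimation and regression**

**Initialize:** $\hat\mu_0\equiv1/2$.

**For** $s=0,\dots,T-1$:

1. Take $n_1$ fresh observations. For each, independently draw a sign $Z$ with mean $Y-\hat\mu_s(\boldsymbol X)$.
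2. In each cell of $\hat\mu_s$ that receives at least $L$ observations, run Algorithm 1 on the first $L$ to define $h$ on that cell. Set $h=0$ on the other cells.
3. Let $\hat\mu_{s+1}$ be $\hat\mu_s+h/2$, clipped to $[0,1]$.

**Output:** $\hat\mu=\hat\mu_s$ for a uniformly random $s\in\{0,\dots,T-1\}$. The level set estimates are $\hat S_\pi=\{\hat\mu>\pi\}$. The classifier $\hat y$ predicts one exactly on the cells of $\hat\mu$ with level above $1/2$.

## 5 Statistical learning theory

Probabilities and expectations below are over the sample, the algorithm and an independent test point.

**Proposition 2** (Cost). Algorithm 2 runs in time $b^{O(1)}n^{O(D)}$, and

$$n\le C^q\,D\Big(1+\frac ND\Big)^{4q}\,\Lambda^5\varepsilon^{-13}\log^2\frac{(N+D)\Lambda}{\varepsilon}.$$

**Theorem 2** (Classification without a margin). *If the labels have noise at most $\eta$, then Algorithm 2 with $\Lambda=1$ satisfies*

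$$\mathbb P\{\hat y(\boldsymbol X)\ne Y\}\le\eta+10\varepsilon$$

*under every design. The algorithm does not need to know $\eta$.*

**Theorem 3** (Regression and level sets). *If $\mu\in\mathcal M(\Lambda)$, then under every design,*

$$\mathbb E|\hat\mu(\boldsymbol X)-\mu(\boldsymbol X)|\le13\varepsilon,\qquad\mathbb E\sup_\pi d_\pi(\hat S_\pi,S_\pi)\le13\varepsilon.$$

Theorem 3 uses neither the regularity condition near level boundaries nor the surrogate-loss approximation assumption of Lee et al. Choosing $D$ gives the main conclusion.

**Corollary 1** (Nearly linear samples in subexponential time). Fix $q$, $\Lambda$ and $\varepsilon$. For every $\delta\in(0,1]$, Theorems 2 and 3 hold with

$$n=O(N^{1+\delta}\log^2N)\qquad\text{and time}\qquad b^{O(1)}\exp\big\{O\big(N^{1-\delta/(4q-1)}\log N\big)\big\}.$$

They also hold with $n=N(\log N)^{O(1)}$ and time $b^{O(1)}2^{O(N/\log N)}$.

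These are the choices $D=\lceil N^{1-\delta/(4q-1)}\rceil$ and $D=\lceil N/\log^2N\rceil$. For rank-$r$ matrices, $4q-1=7$.

For exact responses, condition (b) can be dropped.

**Corollary 2** (Exact responses). Suppose $Y=\mu(\boldsymbol X)$ and only Definition 2(a) holds. Then $L_1$ error $11\varepsilon$ is attainable at the cost in Proposition 2 with $\Lambda=1$.

**Remark 2** (Two-way sparsity). Suppose $\mathcal F$ is a union of $G$ families as in Definition 1. Replace $R$ by the average of their $G$ ratios. This subtracts $\log G$ in Theorem 1, which is offset by multiplying $m$ by $G^{1/D}$. For coefficients with $s_1$ active rows and $s_2$ active columns, $G\le d_1^{s_1}d_2^{s_2}$ and $N=r(s_1+s_2)+1$. Proposition 2 and both theorems then hold for every $D\ge\log G$.

## 6 Computational limits

### 6.1 Low-rank outputs require exponential time

Our classifier is not itself a low-rank halfspace. To see why, we use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that, for some $\beta>0$, no randomized $2^{o(p)}$-time algorithm distinguishes satisfiable 3-CNF formulas in $p$ variables from formulas in which every assignment violates at least a $\beta$ fraction of the clauses.

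**Proposition 3.** Assume this hypothesis. No $2^{o(d)}$-time learner for noiseless rank-one halfspaces on $d\times d$ matrices can return, under every design and with probability $2/3$, a halfspace of rank at most one with error below $\beta/10$. This holds whatever the sample size.

### 6.2 A low-degree lower bound

We adapt the negatively spiked designs of Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). Let $d\ge4$ and $r\le d/2$. Consider two laws for $n$ observations.

- Under $\mathbb P_0$, the entries of $\boldsymbol X\in\mathbb R^{d\times d}$ are independent standard normal variables, and $Y$ is an independent fair bit.
- Under $\mathbb P_1$, first draw $\boldsymbol B=\boldsymbol U\boldsymbol V^T/\sqrt r$ from independent uniform orthonormal $r$-frames. The predictors are centered Gaussian, with variance $1/d$ along $\boldsymbol B$ and identity covariance orthogonal to it. The labels are $Y=\mathbb 1(\langle\boldsymbol X,\boldsymbol B\rangle>0)$.

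An accurate classifier distinguishes these laws on held-out observations.

**Proposition 4.** Suppose $D\le n\le c\,d^2\min(1,r^2/D)$. Every statistic $\phi$ of degree at most $D$ in the predictors, with arbitrary dependence on the labels, satisfies

$$|\mathbb E_1\phi-\mathbb E_0\phi|\le\sqrt{\operatorname{Var}_0\phi}.$$

When $n=N^{1+\delta}\le cd^2$, this excludes degrees up to a constant times $N^{1-\delta}$. The usual correspondence between degree and time (Kunisky, Wein and Bandeira, 2022) then predicts time $\exp\tilde\Omega(N^{1-\delta})$. This is evidence and not a lower bound for all algorithms, since the correspondence has exceptions (Jia and Vijayaraghavan, 2026).

## 7 Discussion

Low rank can be exploited in subexponential time even when we see only noisy signs, under an arbitrary design and with no margin. The only structure the algorithm uses is the dimension of the space spanned by products of scores.

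Three gaps remain. The saving in the time exponent is $\delta/7$, while Proposition 4 leaves room for $\delta$. The dependence on $\varepsilon$ is polynomial but far from the statistical rate, and the procedure is not intended for practical use. Finally, we have not treated noisy regression under Definition 2(a) alone. There, a region on which $\mu$ is nearly constant can carry the largest scores and hide the others.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

For part 1, the set $\{t:g(t)>\pi\}$ is empty, is all of $\mathbb R$, or is a half-line with endpoint $t_\pi$. Take $f_\pi=-1$, $f_\pi=1$ or $f_\pi=f-t_\pi$, respectively. Part (a) follows. Part (b) is trivial for constants. In the last case it holds because $\mu(\boldsymbol X')>\mu(\boldsymbol X)$ implies $f(\boldsymbol X')>f(\boldsymbol X)$.

For part 2, let $\boldsymbol X''=\boldsymbol X'+\tau(\boldsymbol X'-\boldsymbol X)$. Halfspaces and their complements are convex, so $\mu(\boldsymbol X')$ lies between $\mu(\boldsymbol X)$ and $\mu(\boldsymbol X'')$. Suppose $f_\pi(\boldsymbol X)>0$ and $\mu(\boldsymbol X')>\mu(\boldsymbol X)$. Then $\mu(\boldsymbol X'')\ge\mu(\boldsymbol X')>\pi$, and therefore

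$$0\le f_\pi(\boldsymbol X'')=(1+\tau)f_\pi(\boldsymbol X')-\tau f_\pi(\boldsymbol X).$$

If instead $f_\pi(\boldsymbol X)<0$ and $\mu(\boldsymbol X')<\mu(\boldsymbol X)$, then $\mu(\boldsymbol X'')<\pi$ and the inequality reverses. Both cases give (b). □

### A.2 Proof of Theorem 1

The monomials in $\boldsymbol p$ are distinct and multilinear of degree $D$. For uniform $z$, the coordinates of $z+4\zeta$ are independent, centered and of variance $17$. The numerator of (4) therefore has mean $17^D\operatorname{tr}(\boldsymbol\Sigma^+\boldsymbol\Sigma)$, which proves the normalization.

The expansion of $\|\boldsymbol p\|^2$ has at most $(Mk^D)^2\le L^{2D}$ terms. Their coefficients are rational, because they involve only $\boldsymbol\Sigma^+$. Averaging over $\zeta$ replaces each squared variable by $17$. Averaging over further coordinates deletes the monomials that contain them. With Lemma 1, this proves the time bound.

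Now let $f_\theta$ witness the alignment of $\xi$. Clearing denominators does not affect alignment, so write $\boldsymbol f_i=(P_{ij}(\theta))_{j\le k}$. Let $\boldsymbol w\in\mathbb R^W$ list the monomials of degree at most $qD$ evaluated at $\theta$. Define

$$\omega_I=a_I\prod_{i\in I}\|\boldsymbol f_i\|_2,\qquad\Omega^2=\sum_I\omega_I^2.$$

Since $\boldsymbol w^T\boldsymbol A_I\boldsymbol w=\prod_{i\in I}\|\boldsymbol f_i\|_2^2$, we have $\Omega^2=\boldsymbol w^T\boldsymbol\Sigma\boldsymbol w$. This is positive, because every $\boldsymbol f_i$ is nonzero and some $a_I$ is nonzero. By (2), $\omega_I\le\Omega\sqrt{8W/M}$. Hence

$$\sum_I\omega_I\ge\frac{\Omega^2}{\max_I\omega_I}\ge\Omega\sqrt{\frac M{8W}}.$$

Every $a_I\boldsymbol v_{I,J}$ lies in the range of $\boldsymbol\Sigma$. By Cauchy–Schwarz and alignment,

$$\Omega\|\boldsymbol p(\xi)\|\ge\langle\boldsymbol\Sigma^{1/2}\boldsymbol w,\boldsymbol p(\xi)\rangle=\sum_Ia_I\prod_{i\in I}\langle\xi_i,\boldsymbol f_i\rangle\ge\gamma^D\sum_I\omega_I.$$

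This proves (3). Lemma 2, applied with $\mathbb EZ=\xi$, gives

$$\mathbb E\log R(Z)\ge\log\frac{\gamma^{2D}M}{8\cdot17^DW^2}.$$

Finally, use $M\ge(m/D)^D$ and $W\le\kappa^D$. □

### A.3 Progress of the algorithm

Condition on the rounds before $s$, and put $\xi=\mu-\hat\mu_s$. For a cell $\mathcal C$ of positive probability, write $\mathbb E_{\mathcal C}$ for expectation conditional on $\boldsymbol X\in\mathcal C$.

Call $\mathcal C$ *improvable* if, for $L$ independent predictors from this conditional law, the vector $(\xi(\boldsymbol X_t))_{t\le L}$ is $\gamma$-aligned with probability at least $1/2$. The aligning score may depend on these predictors. Let $u_s$ be the total probability of the improvable cells. We claim that, for every law of $(\boldsymbol X,Y)$,

$$\frac1T\sum_{s=0}^{T-1}\mathbb Eu_s\le6\varepsilon.\tag{5}$$

*Step 1: the expected log ratio.* Condition also on a cell receiving at least $L$ observations. Its first $L$ pairs are independent draws from the conditional law, and $\mathbb E(Z_t\mid\boldsymbol X_t)=\xi(\boldsymbol X_t)$.

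We always have $\log\bar R\ge\log(1-\varepsilon)\ge-2\varepsilon$. On the alignment event, which depends only on the predictors, Theorem 1 gives

$$\mathbb E(\log\bar R\mid\boldsymbol X_1,\dots,\boldsymbol X_L)\ge\log\frac\varepsilon8+D\log\frac{1100}{17\varepsilon}\ge D\log\frac{1100}{136}\ge2D.$$

Consequently,

$$\mathbb E\log\bar R\ge D\,\mathbb 1(\mathcal C\text{ is improvable})-2\varepsilon.\tag{6}$$

*Step 2: from log ratio to squared error.* Let $\bar R_t$ be the uniform average of $\bar R$ given its first $t$ signs. Then $\bar R_0=1$ and $\bar R_t=\bar R_{t-1}(1+Z_th_t)$. Here $h_t\in(-1,1)$ depends only on the predictors and on $Z_1,\dots,Z_{t-1}$. Since $\log(1+x)\le x-x^2/4$ for $|x|<1$,

$$\mathbb E\log\bar R\le\sum_{t=1}^L\mathbb E\big[\xi(\boldsymbol X_t)h_t-h_t^2/4\big].$$

When Algorithm 1 selects $t$, the pair $(\boldsymbol X,h(\boldsymbol X))$ for a fresh $\boldsymbol X$ in the cell has the law of $(\boldsymbol X_t,h_t)$. Also, $\xi h-h^2/4=\xi^2-(\xi-h/2)^2$. The update therefore decreases the expected squared error on the cell by at least $L^{-1}\mathbb E\log\bar R$. Clipping cannot increase that error.

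*Step 3: summation.* A cell of probability at least $\varepsilon/H$ receives at least $2L\ge8$ observations on average. By Chebyshev's inequality, it is updated with probability at least $1/2$. The remaining cells have total probability at most $\varepsilon$. By (6), the expected decrease in squared error during round $s$ is at least

$$\frac1L\Big\{\frac D2(u_s-\varepsilon)-2\varepsilon\Big\}\ge\frac D{2L}(u_s-5\varepsilon).$$

The initial squared error is at most $1/4$. Summing over $s$ bounds the left side of (5) by $5\varepsilon+L/(2DT)\le6\varepsilon$. □

We also need one elementary fact:

$$\text{a cell with }|\mathbb E_{\mathcal C}\xi|\ge2\varepsilon\text{ is improvable.}\tag{7}$$

Take the constant score equal to the sign of $\mathbb E_{\mathcal C}\xi$. By Hoeffding's inequality, its inner product with the residuals of a given group is at least $\varepsilon k\ge\gamma\sqrt k$, except with probability $\exp(-k\varepsilon^2/2)\le1/(4m)$. A union bound over the groups proves (7).

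### A.4 Proof of Theorem 2

Consider a cell with level $\pi\in[\eta+\varepsilon,1-\eta-\varepsilon]$. On this cell, $\xi\ge\varepsilon-\gamma\ge\gamma$ inside $S$, and $\xi\le-\gamma$ outside $S$.

For any finite set of predictors, a small shift of the score defining $S$ makes it strictly positive at those in $S$ and strictly negative at the others. For the shifted score, $\langle\xi_i,\boldsymbol f_i\rangle\ge\gamma\|\boldsymbol f_i\|_1>0$ in every group. Since $\|\boldsymbol f_i\|_1\ge\|\boldsymbol f_i\|_2$, the cell is improvable.

A cell that is not improvable therefore has $\min(\pi,1-\pi)<\eta+\varepsilon$. By (7), it also has $|\mathbb E_{\mathcal C}\mu-\pi|\le2\varepsilon+\gamma$. Its conditional classification error is at most $\eta+4\varepsilon$. By (5), the other cells contribute at most $6\varepsilon$ in expectation. □

### A.5 Proof of Theorem 3

We show that every cell with $\mathbb E_{\mathcal C}|\xi|\ge7\varepsilon$ is improvable. By (7), we may assume $|\mathbb E_{\mathcal C}\xi|<2\varepsilon$. Both $\mathbb E_{\mathcal C}\xi_+$ and $\mathbb E_{\mathcal C}\xi_-$ are then at least $5\varepsilon/2$.

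Let $\pi$ be the level of the cell, and put $\alpha=\mu-\pi$. Since $|\alpha-\xi|\le\gamma\le\varepsilon/4$, we have $\mathbb E_{\mathcal C}\alpha_\pm\ge2\varepsilon$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every group has empirical means $\bar\alpha_+\ge\varepsilon$ and $\bar\alpha_-\ge\varepsilon$.

Fix such a group. Write $\alpha_j$ and $f_j$ for the values of $\alpha$ and $f_\pi$ at its $k$ points. By Definition 2(a), $\alpha_jf_j\ge0$. The vector $\boldsymbol f$ is nonzero, because the group contains points on both sides of the level.

For all $j,l$,

$$(\alpha_l)_+(f_j)_+\le(\alpha_j)_+(f_j)_++\Lambda(\alpha_l)_+(f_l)_+.$$

Only the case $f_j>0$ needs checking. If $\alpha_l\le\alpha_j$, the first term on the right suffices. If $\alpha_l>\alpha_j$, Definition 2(b) shows that the second suffices. The same argument applies to the negative parts.

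Summing over $j$ and $l$, and adding the two resulting inequalities, gives

$$(1+\Lambda)\langle\alpha,\boldsymbol f\rangle\ge\bar\alpha_+\|\boldsymbol f_+\|_1+\bar\alpha_-\|\boldsymbol f_-\|_1\ge\varepsilon\|\boldsymbol f\|_1.$$

It follows that

$$\langle\xi,\boldsymbol f\rangle\ge\Big(\frac\varepsilon{2\Lambda}-\gamma\Big)\|\boldsymbol f\|_1\ge\gamma\|\boldsymbol f\|_2>0.$$

The cell is therefore improvable.

Thus the $L_1$ error of $\hat\mu_s$ is at most $7\varepsilon+u_s$, and (5) proves the first bound. The second follows because $|\mu-\pi|\le|\hat\mu-\mu|$ on $\hat S_\pi\triangle S_\pi$. □

### A.6 Proofs of Proposition 2 and Corollary 2

The parameter choices give $L\le CD\kappa^2\Lambda^2\varepsilon^{-5}\log m$ and $H\le C\Lambda/\varepsilon$. Hence

$$n\le\frac{CL^2H}{D\varepsilon^2}\le CD\kappa^4\Lambda^5\varepsilon^{-13}\log^2m,$$

which is the stated sample bound.

Training and one prediction evaluate at most $(n+1)T$ corrections. Each correction depends only on predictors and signs, so bit lengths do not compound across rounds. Since $W\le L^D\le n^D$, Theorem 1 gives the time bound.

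For Corollary 2, let $E=\lceil1/\varepsilon\rceil$. For $l=1,\dots,E-1$, apply Theorem 2 with $\eta=0$ to the labels $\mathbb 1(Y>l/E)$, using the same sample each time. Return $E^{-1}\sum_l\hat y_l$. Discretization contributes at most $\varepsilon$, and classification at most $10\varepsilon$. □

### A.7 Proof of Proposition 3

Given a formula in $p$ variables, index matrices by $\{0,\dots,p\}$. Associate the positive literal of variable $i$ with $B_{i0}$ and its negation with $B_{0i}$. For each clause, write five strict linear inequalities:

- $B_{00}>0$;
- $B_{ii}<B_{00}$ for each of its three variables;
- the entries of its three literals sum to more than $3B_{00}$.

Draw a random clause and one of its inequalities $\langle\boldsymbol A,\boldsymbol B\rangle>0$. Output $(\boldsymbol A,1)$ or $(-\boldsymbol A,0)$ with equal probability.

A satisfying assignment gives a consistent rank-one matrix $\boldsymbol u\boldsymbol v^T$. Set $u_0=v_0=1$, and set $(u_i,v_i)=(4,0)$ or $(0,4)$ according as variable $i$ is true or false.

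Conversely, suppose a halfspace with coefficient $\boldsymbol B$ of rank at most one has error below $\beta/10$. For more than a $1-\beta$ fraction of the clauses, it labels all ten examples correctly. Correct labels at $\pm\boldsymbol A$ force $\langle\boldsymbol A,\boldsymbol B\rangle>0$, whatever the intercept.

Normalize $B_{00}=1$, so that $B_{ii}=B_{i0}B_{0i}$. In each correctly labeled clause, some literal has entry above one. Its opposite has entry below one, because $B_{ii}<1$. Declaring variable $i$ true exactly when $B_{i0}>1$ satisfies all these clauses. Running the learner and checking its output would therefore contradict the hypothesis. □

### A.8 Proof of Proposition 4

Let $\mathcal L$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$, and let $\mathcal L^{\le D}$ be its projection onto the statistics in question. By Cauchy–Schwarz, it suffices to show that $\|\mathcal L^{\le D}\|^2\le2$.

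Let $\mathsf h_j$ be the orthonormal Hermite polynomials, let $g\sim N(0,1)$, and put

$$c_j=\{\mathbb E\mathsf h_j(g/\sqrt d)\}^2+\{\mathbb E\operatorname{sign}(g)\mathsf h_j(g/\sqrt d)\}^2,\qquad\psi(x)=\sum_{j\ge0}c_jx^j.$$

Given $\boldsymbol B$, the degree-$j$ component of the one-observation likelihood ratio is $\mathsf h_j(\langle\boldsymbol X,\boldsymbol B\rangle)$ times a function of $Y$ with squared norm $c_j$. For two independent draws, write $\rho=\langle\boldsymbol B,\boldsymbol B'\rangle$. Hermite orthogonality and independence of the observations give

$$\|\mathcal L^{\le D}\|^2=\sum_{j=0}^D\big([x^j]\psi(x)^n\big)\,\mathbb E\rho^j,$$

where $[x^j]$ extracts a coefficient.

We have $c_0=1$ and $c_1\le1/d$. By parity, one term in each $c_j$ vanishes. Cramér's inequality $|\mathsf h_j(x)|\le\exp(x^2/4)$ then gives $c_j\le2$. For $0<x\le1/2$ and $n\le d^2$, it follows that

$$\psi(x)^n\le\exp(\sqrt n\,x+4nx^2).$$

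All coefficients are nonnegative. Evaluating at $x=\frac12\sqrt{j/n}$ shows that $[x^j]\psi^n\le(9\sqrt{n/j})^j$ for $1\le j\le n$.

A $1$-Lipschitz function of a Haar matrix in $SO(d)$, for the Frobenius distance, has centered $L^j$ norm at most $C\sqrt{j/d}$ (Meckes, 2019, Chapter 5). Apply this first to $\rho=r^{-1}\langle\boldsymbol U,\boldsymbol U'\boldsymbol V'^T\boldsymbol V\rangle$ as a function of $\boldsymbol U$. Then apply it to $\|\boldsymbol V'^T\boldsymbol V\|_F$, whose second moment is $r^2/d$. We obtain

$$\|\rho\|_{L^j}\le\frac Cr\sqrt{\frac jd}\cdot\frac{r+\sqrt j}{\sqrt d}.$$

For $1\le j\le D$, the $j$-th summand is therefore at most $\{C\sqrt n(1+\sqrt D/r)/d\}^j$. This is at most $2^{-j}$ when $c$ is small enough. □

## B Auxiliary lemmas

**Lemma 1** (Block rescaling). *Given positive semidefinite matrices $\boldsymbol A_1,\dots,\boldsymbol A_M\in\mathbb Z^{W\times W}$, a deterministic polynomial-time algorithm finds rational weights $a_I\ge0$, not all zero, that satisfy (2).*

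*Proof.* Assume some matrix is nonzero, since otherwise any weights work. Let $\Gamma=\sum_I\operatorname{tr}\boldsymbol A_I$, and take the least positive integer $\Delta$ with $4^\Delta\ge\Gamma^W$. Start from $j_I=0$ for every $I$, and maintain

$$\boldsymbol S=\sum_I4^{-j_I}\boldsymbol A_I,\qquad\ell_I=4^{-j_I}\operatorname{tr}(\boldsymbol S^+\boldsymbol A_I).$$

While some $I$ has $j_I<M\Delta$ and $\ell_I>4W/M$, increase the first such $j_I$ by one. This stops within $M^2\Delta$ steps.

The matrix $\boldsymbol S$ decreases while its range stays fixed, so $\boldsymbol S^+$ increases. Every index with $j_I>0$ therefore has $\ell_I>W/M$. But $\sum_I\ell_I=\operatorname{rank}\boldsymbol S\le W$. Hence some $j_I$ remains zero.

At least one of the $M$ intervals $(u,u+\Delta]$, for $u=0,\Delta,\dots,(M-1)\Delta$, thus contains no $j_I$. For the first such $u$, set $a_I=2^{-j_I}$ if $j_I\le u$, and $a_I=0$ otherwise. Every retained index has $j_I<M\Delta$. The stopping rule gives

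$$a_I^2\boldsymbol A_I\preceq\ell_I\boldsymbol S\preceq\frac{4W}M\boldsymbol S.$$

The nonzero eigenvalues of the integer matrix $\sum_{j_I\le u}\boldsymbol A_I$ are at most $\Gamma$, and their product is a positive integer. Each is therefore at least $\Gamma^{1-W}$. For $\boldsymbol w$ in the range of $\boldsymbol\Sigma$,

$$\boldsymbol w^T\boldsymbol\Sigma\boldsymbol w\ge4^{-u}\Gamma^{1-W}\|\boldsymbol w\|^2\ge4^{-u-\Delta}\Gamma\|\boldsymbol w\|^2\ge\boldsymbol w^T(\boldsymbol S-\boldsymbol\Sigma)\boldsymbol w.$$

This proves (2) on the range of $\boldsymbol\Sigma$. Both matrices in (2) annihilate its kernel, so (2) holds everywhere. □

**Lemma 2** (Logarithmic Jensen inequality). *Let $\boldsymbol p$ map $\mathbb R^L$ to a Euclidean space and be affine in each coordinate. Let $Z_1,\dots,Z_L\in[-1,1]$ be independent, and let $\zeta$ consist of independent uniform signs. Then*

$$\mathbb E_Z\log\mathbb E_\zeta\|\boldsymbol p(Z+4\zeta)\|^2\ge\log\|\boldsymbol p(\mathbb EZ)\|^2.$$

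*Proof.* First let $L=1$, and write $\boldsymbol p(z)=\boldsymbol x+z\boldsymbol y$. The case $\boldsymbol y=0$ is trivial, so rescale to $\|\boldsymbol y\|=1$. Put $\xi=\mathbb EZ$ and

$$Q(z)=\mathbb E_\zeta\|\boldsymbol p(z+4\zeta)\|^2=\|\boldsymbol x+z\boldsymbol y\|^2+16.$$

The function $\sqrt Q$ is $1$-Lipschitz and at least $4$. Hence $Q(z)\ge Q(\xi)/4$ on $[-1,1]$. Since $Q''=2$ and $(Q')^2\le4Q$,

$$(\log Q)''(z)\ge-\frac2{Q(z)}\ge-\frac8{Q(\xi)}.$$

Taylor's theorem and $\operatorname{Var}Z\le1$ now give

$$\mathbb E\log Q(Z)\ge\log Q(\xi)-\frac4{Q(\xi)}\ge\log\{Q(\xi)-16\}=\log\|\boldsymbol p(\xi)\|^2.$$

For general $L$, let $\xi=\mathbb EZ$ and define

$$Q_t=\mathbb E_\zeta\|\boldsymbol p(Z_1+4\zeta_1,\dots,Z_t+4\zeta_t,\xi_{t+1},\dots,\xi_L)\|^2.$$

Condition on $Z_1,\dots,Z_{t-1}$. In its $t$-th argument, $\boldsymbol p$ is an affine map into the Euclidean space of vector-valued functions of $\zeta_1,\dots,\zeta_{t-1}$, equipped with the mean-square norm. The one-variable case gives

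$$\mathbb E(\log Q_t\mid Z_1,\dots,Z_{t-1})\ge\log Q_{t-1}.$$

Iterating from $t=L$ down to $t=1$ proves the lemma. □

## References

Alman, J., Patel, S. and Servedio, R. A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. *PNAS*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Courtois, N., Klimov, A., Patarin, J. and Shamir, A. (2000). Efficient algorithms for solving overdefined systems of multivariate polynomial equations. *EUROCRYPT*.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*.

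Diakonikolas, I., Kane, D. M. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.

Esfandiari, H. and Hajiaghayi, M. (2026). Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.

Guruswami, V., Kothari, P. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*.

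Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*.

Kalai, A. (2004). Learning monotonic linear functions. *COLT*.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

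Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783. See also their manuscript *Nonparametric learning with matrix-valued predictors in high dimensions*.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Negahban, S. and Wainwright, M. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*

Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

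Srebro, N., Alon, N. and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.
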